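\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{keylem}{Lemma}
\renewcommand{\thekeylem}{\Alph{keylem}}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dhyp}{d_{\mathrm{h}}}

\begin{document}

\title[A short proof of the LLN for Bergman DPP]{A short proof of the law of large numbers for vector-valued linear statistics of Bergman DPP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be the Bergman kernel of the unit disk, $\dhyp$ the hyperbolic distance and $z$ a fixed point. Sum the vectors $e^{-s\dhyp(z,x)}K(\cdot,x)$ over the points $x$ of the Bergman determinantal point process with $\dhyp(z,x)<N$. For $1<s<3/2$, Lin, Qiu and Wang proved that the squared Bergman norm of this sum obeys a strong law of large numbers. We give a short self-contained proof, based on Fischer's determinant inequality, which also covers $s=3/2$. Consequently, for fixed $z$ and $1<s\le 3/2$, the associated weighted Poincar\'e series almost surely diverges for some Bergman function.
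\end{abstract}

\maketitle

\section{Introduction}

Write $\mu$ for the area measure on the unit disk $\D$, scaled to have mass one. The holomorphic functions in $L^2(\D,\mu)$ form the Bergman space $A^2(\D)$, whose norm and inner product we denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Its reproducing kernel is
\[
K(x,y)=\frac{1}{(1-x\overline{y})^2}.
\]
The Bergman determinantal point process is the random locally finite set $X\subset\D$ whose correlation functions with respect to $\mu$ are $\det[K(x_i,x_j)]_{1\le i,j\le n}$. Peres and Vir\'ag \cite{PV} identified it with the zero set of a power series with independent standard complex Gaussian coefficients. Its law is denoted by $\PP_K$, and $\E$ and $\Var$ always refer to this law.

Consider the hyperbolic distance
\[
\dhyp(z,x)=\log\frac{1+|\varphi_z(x)|}{1-|\varphi_z(x)|},\qquad \varphi_z(x)=\frac{z-x}{1-\overline{z}x}.
\]
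Bufetov and Qiu \cite{BQ} recover the value $f(z)$ of a fixed $f\in A^2(\D)$ from $f|_X$ by normalizing the weighted Poincar\'e series
\begin{equation}\label{series}
\sum_{j=0}^\infty\ \sum_{\substack{x\in X\\ j\le \dhyp(z,x)<j+1}}e^{-s\dhyp(z,x)}f(x)
\end{equation}
and letting $s$ decrease to $1$. For each $f$ and each $s>1$, this series converges almost surely. For $s$ near $1$, however, the exceptional null set has to depend on $f$.

\begin{theorem}\label{thm-div}
Fix $1<s\le 3/2$ and $z\in\D$. For $\PP_K$-almost every $X$, there is a function $f\in A^2(\D)$ for which the series \eqref{series} diverges.
\end{theorem}

The $N$-th partial sum of \eqref{series} equals $\langle f,\Theta_N\rangle$, where $\Theta_N$ is the vector-valued linear statistic
\[
\Theta_N=\Theta_N^{(s,z)}(X)=\sum_{x\in X\cap\,\mathcal{U}_N(z)}e^{-s\dhyp(z,x)}K(\cdot,x),
\qquad \mathcal{U}_N(z)=\{x:\dhyp(z,x)<N\}.
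\]
Theorem~\ref{thm-div} comes from the following law of large numbers for $S_N=\|\Theta_N\|^2$.

\begin{theorem}\label{thm-lln}
Fix $1<s\le 3/2$ and $z\in\D$. Then, $\PP_K$-almost surely,
\[
\lim_{N\to\infty}\frac{S_N}{\E[S_N]}=1.
\]
\end{theorem}

For $1<s<3/2$, both theorems are due to Lin, Qiu and Wang \cite{LQW}, whose proof is the only earlier one we know. Bufetov and Qiu had shown that $\sup_N\E[S_N]=\infty$ for $1<s\le3/2$, and had announced Theorem~\ref{thm-div} as the almost sure version of that fact \cite[Proposition~1.13 and Remark~1.13]{BQ}. The purpose of this note is to give a simpler proof. It includes the endpoint $s=3/2$ at no extra cost, and beyond this endpoint Theorem~\ref{thm-div} is false (see the final remark).

As in \cite{LQW}, there are two key estimates. Below, $c$ and $C$ are positive constants depending only on $s$ and $z$, which may change from line to line.

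\begin{keylem}\label{lem-exp}
Let $1<s<2$ and $z\in\D$. For all $N\ge1$,
\[
\E[S_N]\ge c\sum_{j=0}^{N-1}e^{(3-2s)j}.
\]
\end{keylem}

\begin{keylem}\label{lem-var}
Let $1<s<2$ and $z\in\D$. For all $N\ge1$,
\[
\Var(S_N)\le C\sum_{j=0}^{N-1}e^{(5-4s)j}.
\]
\end{keylem}

In \cite{LQW}, the variance is split into six integrals, determinants of order up to four are expanded to exhibit cancellations, and each integral is shown to be $O(e^{(3-2s)N})$. We instead write $S_N$ as the difference of two sums of \emph{nonnegative} terms indexed by pairs of points. For such a sum, Fischer's inequality shows that disjoint pairs make a nonpositive contribution to the variance, so they can be discarded without computation. For the mean, the comparison of explicit asymptotic constants in \cite{LQW} is replaced by the inequality $2uv\le u^2+v^2$.

The tools are classical. Discarding negative correlations is the usual way to bound the variance of a linear statistic (see, e.g., \cite[Lemma~3.2]{BQ0}), and Lemma~\ref{lem-pair} below does the same for pairs. Fischer's inequality is applied to correlation functions in, e.g., \cite{BB}, and its consequence, Hadamard's inequality, handles two of the six integrals in \cite{LQW}. Exact variance expansions for pair statistics can be found in \cite[\S4]{FH}. Lower bounds of the same kind as Lemma~\ref{lem-exp}, for untruncated series, appear in \cite[Proposition~4.10]{BQ}.

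The two deductions that follow are those of \cite{LQW}, with the endpoint added.

\medskip
\noindent\emph{The derivation of Theorem~\ref{thm-lln}.}
If $1<s<3/2$, then $5-4s<3-2s$, and the two lemmas give $\Var(S_N)/(\E[S_N])^2\le Ce^{-(3-2s)N}$. If $s=3/2$, they give $\Var(S_N)/(\E[S_N])^2\le CN^{-2}$. In both cases the series $\sum_N(S_N/\E[S_N]-1)^2$ has finite expectation, so its terms tend to zero almost surely. \qed

\medskip
\noindent\emph{The derivation of Theorem~\ref{thm-div}.}
By Lemma~\ref{lem-exp}, $\E[S_N]\to\infty$, so Theorem~\ref{thm-lln} gives $\|\Theta_N\|\to\infty$ almost surely. Whenever this happens, the uniform boundedness principle provides $f\in A^2(\D)$ for which the partial sums $\langle f,\Theta_N\rangle$ are unbounded. \qed

\section{The proof of Lemma~\ref{lem-exp}}

Fix $1<s<2$ and $z\in\D$. We write $u\asymp v$ for $cv\le u\le Cv$.

\subsection{The expression for $S_N$}
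We work with the M\"obius invariant measure and the unit vectors
\[
\mathrm{d}\lambda(x)=\frac{\mathrm{d}\mu(x)}{(1-|x|^2)^2},\qquad k_x=(1-|x|^2)K(\cdot,x),
\]
and we put
\[
\kappa(x,y)=|\langle k_x,k_y\rangle|=\frac{(1-|x|^2)(1-|y|^2)}{|1-x\overline{y}|^2}=1-|\varphi_x(y)|^2 .
\]
With respect to $\lambda$, the correlation functions of $X$ are the Gram determinants $\rho_n(x_1,\dots,x_n)=\det[\langle k_{x_j},k_{x_i}\rangle]_{1\le i,j\le n}$. That is, for bounded measurable $\phi$ with compact support in $\D^n$,
\begin{equation}\label{corr}
\E\sum_{\substack{x_1,\dots,x_n\in X\\ \text{distinct}}}\phi(x_1,\dots,x_n)=\int_{\D^n}\phi\,\rho_n\dd\lambda^{n}.
\end{equation}
In particular, $\rho_1=1$ and $\rho_2=1-\kappa^2$. In this notation,
\begin{equation}\label{SN}
S_N=\sum_{x,y\in X}a(x)a(y)\langle k_x,k_y\rangle,
\qquad a(x)=a_N(x)=\frac{e^{-s\dhyp(z,x)}}{1-|x|^2}\,\mathbf{1}_{\mathcal{U}_N(z)}(x).
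\end{equation}

The triangle inequality gives $e^{-\dhyp(z,x)}\asymp e^{-\dhyp(0,x)}\asymp1-|x|^2$. Hence
\begin{equation}\label{size}
a(x)\asymp(1-|x|^2)^{s-1}\asymp e^{-(s-1)\dhyp(z,x)},\qquad x\in\mathcal{U}_N(z).
\end{equation}
A hyperbolic disc of radius $t$ has $\lambda$-measure $\sinh^2(t/2)$, so the annulus $\{j\le\dhyp(z,\cdot)<j+1\}$ has measure $\asymp e^j$. Summing over the annuli, we get
\begin{equation}\label{moments}
\int a^2\dd\lambda\asymp\sum_{j=0}^{N-1}e^{(3-2s)j},
\qquad
\int a^4\dd\lambda\asymp\sum_{j=0}^{N-1}e^{(5-4s)j}.
\end{equation}

\subsection{The estimate for $\E[S_N]$}
For $m>1$, the invariance of $\lambda$ under $\varphi_x$ gives
\[
\int\kappa(x,y)^m\dd\lambda(y)=\int(1-|w|^2)^{m-2}\dd\mu(w)=\frac1{m-1}.
\]
Since $\kappa$ is symmetric and $2b(x)b(y)\le b(x)^2+b(y)^2$, every measurable $b\ge0$ therefore satisfies
\begin{equation}\label{schur}
\iint b(x)b(y)\kappa(x,y)^m\dd\lambda(x)\dd\lambda(y)\le\frac1{m-1}\int b^2\dd\lambda .
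\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-exp}]
Apply \eqref{corr} to the diagonal and off-diagonal terms of \eqref{SN}:
\begin{equation}\label{mean}
\E[S_N]=\int a^2\dd\lambda+\iint a(x)a(y)\langle k_x,k_y\rangle\big(1-\kappa(x,y)^2\big)\dd\lambda(x)\dd\lambda(y).
\end{equation}
In the double integral, the term $1$ contributes $\|\int a(x)k_x\dd\lambda(x)\|^2\ge0$. The term $\kappa^2$ contributes at most $\frac12\int a^2\dd\lambda$ in absolute value, by \eqref{schur} with $m=3$. Thus $\E[S_N]\ge\frac12\int a^2\dd\lambda$, and \eqref{moments} gives the lemma.
\end{proof}

\section{The proof of Lemma~\ref{lem-var}}

\subsection{The estimate for nonnegative pair sums}
A Gram determinant is the product of the squared distances from each vector to the span of the preceding ones. Deleting the first $m$ vectors can only increase these distances for the others. This is Fischer's inequality:
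\begin{equation}\label{fischer}
\rho_{m+n}(\mathbf{x},\mathbf{y})\le\rho_m(\mathbf{x})\rho_n(\mathbf{y}),\qquad \mathbf{x}\in\D^m,\ \mathbf{y}\in\D^n.
\end{equation}
As $\rho_1=1$, it implies $\rho_n\le1$ for all $n$.

\begin{lemma}\label{lem-pair}
Let $h:\D^2\to[0,\infty)$ be symmetric, bounded, measurable and compactly supported. Put
\[
Q_h=\sum_{x,y\in X}h(x,y),\qquad H(x)=\int h(x,y)\dd\lambda(y).
\]
Then
\[
\Var(Q_h)\le4\int\big(h(x,x)+H(x)\big)^2\dd\lambda(x)+4\iint h^2\dd\lambda^2 .
\]
\end{lemma}

\begin{proof}
Expand $Q_h^2$ as the sum of $h(x,y)h(x',y')$ over $x,y,x',y'\in X$, and let $R$ be the sum of the terms with $\{x,y\}\cap\{x',y'\}=\varnothing$. Each of these two sets has one or two points. Writing $h_1(x)=h(x,x)$ and $h_2=h$, we obtain from \eqref{corr}, \eqref{fischer} and $h\ge0$ that
\[
\E[R]=\sum_{m,n=1}^2\int_{\D^{m+n}}(h_m\otimes h_n)\,\rho_{m+n}\dd\lambda^{m+n}
\le\Big(\sum_{m=1}^2\int_{\D^m}h_m\,\rho_m\dd\lambda^m\Big)^2=(\E[Q_h])^2 .
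\]
Every other term satisfies at least one of the four equalities $x=x'$, $x=y'$, $y=x'$, $y=y'$. Since $h$ is symmetric and nonnegative,
\[
\Var(Q_h)\le\E[Q_h^2-R]\le4\,\E\sum_{x,y,y'\in X}h(x,y)h(x,y').
\]
Sort the triples into four classes: $x=y=y'$; exactly one of $y,y'$ equals $x$; all three points are distinct; $y=y'\ne x$. By \eqref{corr} and $\rho_n\le1$, the last expectation is at most
\[
\int\Big(h(x,x)^2+2h(x,x)H(x)+H(x)^2+\int h(x,y)^2\dd\lambda(y)\Big)\dd\lambda(x),
\]
with one summand for each class. This is the stated bound.
\end{proof}

\subsection{The conclusion for $\Var(S_N)$}
We need one more estimate, an elementary case of the Forelli--Rudin estimates \cite[Theorem~1.7]{HKZ}:
\begin{equation}\label{FR}
\int\kappa(x,y)a(y)\dd\lambda(y)\le Ca(x),\qquad x\in\mathcal{U}_N(z).
\end{equation}
To prove it, put $\delta=1-|x|^2$ and $t=1-r^2$. The mean of $|1-x\overline{y}|^{-2}$ over the circle $|y|=r$ is $(1-|x|^2r^2)^{-1}$, which is at most $1/\max(\delta,t)$. By \eqref{size}, and because $1<s<2$, the left side of \eqref{FR} is at most
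\[
C\delta\int_0^\infty\frac{t^{s-2}}{\max(\delta,t)}\dd t
=C\Big(\frac1{s-1}+\frac1{2-s}\Big)\delta^{s-1}\asymp a(x).
\]

\begin{proof}[Proof of Lemma~\ref{lem-var}]
Let $h_+$ and $h_-$ be the positive and negative parts of the symmetric function $a(x)a(y)\operatorname{Re}\langle k_x,k_y\rangle$. By \eqref{SN},
\[
S_N=Q_{h_+}-Q_{h_-},\qquad 0\le h_\pm(x,y)\le a(x)a(y)\kappa(x,y).
\]
From \eqref{FR}, and from \eqref{schur} with $m=2$ and $b=a^2$, we get respectively
\[
h_\pm(x,x)+\int h_\pm(x,y)\dd\lambda(y)\le Ca(x)^2,
\qquad
\iint h_\pm^2\dd\lambda^2\le\int a^4\dd\lambda .
\]
Lemma~\ref{lem-pair} now yields
\[
\Var(S_N)\le2\Var(Q_{h_+})+2\Var(Q_{h_-})\le C\int a^4\dd\lambda,
\]
and \eqref{moments} finishes the proof.
\end{proof}

\begin{remark*}
The bound $3/2$ in Theorem~\ref{thm-div} is sharp. Put $b=a_{N+1}-a_N\ge0$. The computation \eqref{mean}, with $b$ in place of $a$, gives
\[
\E\big[\|\Theta_{N+1}-\Theta_N\|^2\big]\le\int b^2\dd\lambda+\iint b(x)b(y)\kappa(x,y)\dd\lambda(x)\dd\lambda(y).
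\]
For $3/2<s<2$, the right side is at most $C\int b^2\dd\lambda\asymp e^{(3-2s)N}$, by \eqref{FR} for $a_{N+1}$. It is also decreasing in $s$, so it decays exponentially in $N$ for every $s>3/2$. For such $s$ we thus have $\sum_N\|\Theta_{N+1}-\Theta_N\|<\infty$ almost surely, and then \eqref{series} converges for all $f\in A^2(\D)$ at once.
\end{remark*}

\end{document}
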